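# Distinguishers and Learnability for Arbitrary Sets of Labels

Claude

*Autonomous unpublished manuscript*

Ben-David, Cesa-Bianchi, Haussler, and Long attached a dimension to every family $\Psi$ of mappings from $\{0,\dots,n\}$ to $\{0,1,*\}$. They proved that if $\Psi$ separates every pair of labels, then a class is PAC learnable exactly when its $\Psi$-dimension $d$ is finite. Their sample size grows like $d\log n$, and the theorem fails for infinitely many labels. We show that, for learners not confined to the class, the dependence on $n$ is due entirely to the symbol $*$. If $\Psi$ never uses $*$, then over any set of labels $O((d+\log(1/\delta))/\varepsilon)$ examples suffice, which is optimal. For general $\Psi$ we replace $\log n$ by $\log\log 4w$, where $w$ is a parameter that we call the width of $\Psi$. The width is at most $\lceil(n+1)/2\rceil$, and it is at most $2s+1$ if each mapping sends at most $s$ labels to $*$. We also prove a sharp Sauer lemma for all families of width 1, and a necessary condition on $\Psi$ for finite dimension to imply learnability.

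## 1. INTRODUCTION

One way to measure a class of multi-valued functions is to translate its values into bits and count the points at which these bits can be chosen freely. Ben-David, Cesa-Bianchi, Haussler, and Long [1] made this into a general scheme. Each family $\Psi$ of mappings from $\{0,\dots,n\}$ to $\{0,1,*\}$ defines a $\Psi$-dimension, and $\Psi$ is a *distinguisher* if any two labels are sent to 0 and 1 by one of its members. Their main theorem [1, Theorem 16] says that, for every distinguisher, learnability is equivalent to finiteness of the $\Psi$-dimension $d$. The proof compares $d$ with the graph dimension and loses a factor $\log n$. The same factor appears in their sample size [1, Theorem 27].

Later work showed that some loss is unavoidable. Brukhim, Carmon, Dinur, Moran, and Yehudayoff [3] found a class with infinitely many labels that has Natarajan dimension 1 and cannot be learned. They proved that learnability is characterized instead by the DS dimension of Daniely and Shalev-Shwartz [7]. Pabbaraju [17], building on Hanneke, Meng, Moran, and Shaeiri [11], showed that the optimal sample size is linear in the DS dimension. Together with the comparison in [1], this gives

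$$O\left(\frac{d\log(n+1)+\log(1/\delta)}{\varepsilon}\right),\tag{1}$$

which is the best published bound that we know of for a general distinguisher.

Bounds free of $n$ are known for special families, notably those defining the graph dimension and the pseudo-dimension [1, 18, 20]. Gurvits [9] and Samei, Yang, and Zilles [19] treated by linear algebra the $\{0,1\}$-valued families that, with the constants, span all functions of the label. Such a family has at least $n$ members, so short codes, such as the binary digits of the label, are excluded.

Our main result (Theorem 13) removes the number of labels from the sufficiency part of the theorem of [1]. We define the *width* $w$ of a distinguisher and prove that, over any set of labels,

$$O\left(\frac{d\log\log 4w+\log(1/\delta)}{\varepsilon}\right)\tag{2}$$

examples suffice. Every distinguisher that avoids $*$ has width 1, and so does every tree code. For these, (2) is the optimal bound for binary classes of VC-dimension $d$. For every distinguisher on $n+1$ labels, (2) improves the dependence on $n$ in (1). We also show that, in the worst case and up to a constant factor, width $w$ is exactly as costly as the Natarajan dimension on $2w$ labels (Theorem 14).

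There are two combinatorial by-products for width 1. The largest size of a class of dimension $d$ is determined exactly and does not depend on $\Psi$ (Corollary 6). The DS dimension is at most $2d-1$ (Theorem 8). The latter bound covers the dimensions of [19], whose relation to the DS dimension was asked about in [11].

The result has two limitations, and neither can be removed. Unlike the learners of [1], ours may output a function outside the class (Theorem 15). Also, for infinitely many labels finite dimension is sufficient for learning but is no longer necessary (Theorem 18).

The proof uses several earlier ideas. Lemma 3 is the spanning argument of [9, 11] followed by the counting argument of [17]. Bounds independent of the length of an output were obtained for autoregressive traces by Hanneke, Mehalel, and Moran [10] and by Li [16]. Li passes cycles modulo 2 down the tree of traces, and Theorem 4 rests on the same idea. Those bounds treat different components of one output as different points, so their dimension can be infinite when the $\Psi$-dimension is 1. Reducing the labels to short lists and then using the Natarajan dimension comes from [3], and an inequality of this kind with a single logarithm appears in [15]. Lemma 10 is analogous to the doubly exponential lower bound of [5] on the size of complexes without squares.

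Section 2 defines the width and proves the combinatorial bounds. Section 3 derives the main theorem and examines how far it can be improved. Section 4 treats prediction and robust learning, and Section 5 lists open problems.

## 2. THE WIDTH OF A DISTINGUISHER

Let $Y$ be a set of at least two labels, finite or infinite, and let $\Psi$ be a family of mappings from $Y$ to $\{0,1,*\}$. We write $[m]=\{1,\dots,m\}$ and $u_+=\max(u,0)$. The symbol $\log$ denotes the logarithm to base 2.

For $S\subseteq Y^m$ and $I\subseteq[m]$, let $S|_I$ be the projection of $S$ on the coordinates in $I$. We say that $S$ *$\Psi$-shatters* $I$ if there are mappings $\psi_i\in\Psi$, $i\in I$, with

$$\{0,1\}^I\subseteq\{(\psi_i(y_i))_{i\in I}:y\in S\}.$$

The largest size of such an $I$ is $\Psi\text{-dim}(S)$. It does not increase when we pass to a subset or a projection of $S$.

A set $U\subseteq Y$ is *split* if $\psi(U)=\{0,1\}$ for some $\psi\in\Psi$. This requires that $\psi$ take both values on $U$ and send no element of $U$ to $*$. Thus $\Psi$ is a *distinguisher* when every set of two labels is split. A finite set $W\subseteq Y$ is *resolved* if each of its subsets with at least two elements is split. Subsets of resolved sets are resolved.

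The *width* of $\Psi$ is the least positive integer $w$ such that every finitely supported probability distribution on $Y$ gives mass at least $1/w$ to some resolved set. If there is no such integer, the width is infinite. The width is 1 exactly when every finite set of labels is resolved. It is at most $w$ if every finite set of labels is a union of $w$ resolved sets.

### 2.1. *Examples*

- A distinguisher that never uses $*$ has width 1. This includes the families defining the graph dimension and the pseudo-dimension, the binary digits of a nonnegative integer, and the coordinates of $\{0,1\}^J$ for any set $J$.

- Let the labels be the leaves of a rooted binary tree. Each internal node gives a mapping equal to 0 on its left subtree, 1 on its right subtree, and $*$ elsewhere. A finite set of at least two leaves is split at its lowest common ancestor, so the width is 1.

- The Natarajan dimension is the $\Psi_N$-dimension, where $\Psi_N$ consists of the mappings that send one label to 0, one label to 1, and the rest to $*$. Its resolved sets are those with at most two elements. Its width is $\lceil|Y|/2\rceil$ for finite $Y$ and is infinite otherwise.

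- Let $Y$ be the integers and fix $s\ge0$. Add to $\Psi_N$, for each integer $t$, the mapping equal to 0 for $z\le t$, to 1 for $z>t+s$, and to $*$ in between. Finite subsets of a residue class modulo $s+1$ are resolved, so the width is at most $s+1$.

### 2.2. *Elementary Properties*

LEMMA 1. *If $\Psi$ is a distinguisher, then $\Psi_N\text{-dim}(S)\le\Psi\text{-dim}(S)$ for every $S$. If also $|Y|=n+1$, then its width is at most $\lceil(n+1)/2\rceil$.*

*Proof.* For the first claim, which is from [1], replace each pair of labels in a $\Psi_N$-shattering by a member of $\Psi$ that splits it. For the second, cover $Y$ by pairs. ∎

The width can also be bounded by counting occurrences of $*$, whatever the size of $Y$.

THEOREM 2. *Suppose that every pair of labels is split by a member of $\Psi$ that sends at most $s$ labels to $*$. Then the width of $\Psi$ is at most $2s+1$.*

*Proof.* We show by induction on $|Z|$ that every finite $Z\subseteq Y$ can be colored with $2s+1$ colors so that each color class is resolved. Let $Z$ be nonempty. Call a pair $(A,B)$ of disjoint subsets of $Z$ *good* if $A\ne\emptyset$, $|B|\le2s$, and every $U\subseteq Z\setminus B$ that meets both $A$ and $Z\setminus A$ is split. The pair $(Z,\emptyset)$ is good. Choose a good pair with $|A|$ minimal.

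Suppose that $A$ contains two labels, and split them by a mapping $\psi$ as in the hypothesis. Let $Z_0,Z_1,Z_*$ be the parts of $Z$ on which $\psi$ equals $0,1,*$. Choose $j\in\{0,1\}$ with $|B\cap Z_j|\le s$, and put

$$A'=A\cap Z_j,\qquad B'=(B\cap Z_j)\cup Z_*.$$

These sets are disjoint, $0<|A'|<|A|$, and $|B'|\le2s$. Let $U\subseteq Z\setminus B'$ meet both $A'$ and $Z\setminus A'$. If $U\not\subseteq Z_j$, then $\psi$ splits $U$. Otherwise $U\subseteq Z_j\setminus B$ and $U\cap A=U\cap A'$, so $U$ is split because $(A,B)$ is good. Hence $(A',B')$ is good, contrary to minimality.

Therefore $A=\{a\}$ for some label $a$. Color $Z\setminus\{a\}$ by induction, and give $a$ a color that does not occur on $B$. A monochromatic set containing $a$ and another label avoids $B$, so it is split. ∎

### 2.3. *Cycles*

Let $S\subseteq Y^m$ be finite. An *$i$-line* of $S$ is a maximal nonempty set of vectors of $S$ that agree outside coordinate $i$. Sums over lines $L$ range over all $i$ and all $i$-lines. Put

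$$e(S)=\sum_L(|L|-1).$$

The ratio $e(S)/|S|$ is the density of the one-inclusion hypergraph of $S$.

A *cycle on $I$* is a nonzero, finitely supported function $c:Y^I\to\mathbf R$ whose sum over any one coordinate, with the others held fixed, is zero. A cycle on the empty set is a nonzero number. We say that $S$ *carries* $c$ if the support of $c$ lies in $S|_I$.

LEMMA 3. *Let $S\subseteq Y^m$ be finite and nonempty, and suppose that it carries no cycle on more than $d$ coordinates. Then the functions that depend on at most $d$ coordinates span $\mathbf R^S$, and*

$$e(S)\le d(|S|-1).$$

*Proof.* Suppose that $h\in\mathbf R^S$ is nonzero and orthogonal to all these functions. For $I\subseteq[m]$ and $v\in Y^I$, let

$$h_I(v)=\sum_{y\in S:\ y|_I=v}h(y).$$

Then $h_{[m]}\ne0$, while $h_I=0$ whenever $|I|\le d$. Choose $I$ minimal with $h_I\ne0$. Summing $h_I$ over a coordinate $i\in I$ gives $h_{I\setminus\{i\}}=0$. So $S$ carries the cycle $h_I$ and $|I|>d$, a contradiction.

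We can therefore choose a basis of $\mathbf R^S$ that consists of such functions and includes the constant 1. Attach to each basis function a set of at most $d$ coordinates that determines it, taking the empty set for the constant. Let $\lambda_i$ be the number of $i$-lines. The basis functions whose sets omit $i$ are constant on every $i$-line, so there are at most $\lambda_i$ of them. Hence at least $|S|-\lambda_i$ of the attached sets contain $i$, and

$$e(S)=\sum_{i=1}^m(|S|-\lambda_i)\le d(|S|-1).\qquad∎$$

The next theorem connects cycles with shattering. It makes no assumption on the linear span of $\Psi$.

THEOREM 4. *Let $S\subseteq Y^m$ be finite, and suppose that the labels occurring in each coordinate form a resolved set. If $S$ carries a cycle on $I$, then $S$ $\Psi$-shatters $I$.*

*Proof.* We show by induction on $|I|$ that the support of any cycle $c$ on $I$ carried by $S$ $\Psi$-shatters $I$. This is trivial for $I=\emptyset$.

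Otherwise choose $i\in I$. For each label $z$, define $c_z$ on $Y^{I\setminus\{i\}}$ by $c_z(v)=c(v,z)$, where $z$ is placed in coordinate $i$. Each $c_z$ is zero or a cycle. The set $Z=\{z:c_z\ne0\}$ is nonempty and resolved, and $\sum_{z\in Z}c_z=0$.

Let $U$ be a minimal nonempty subset of $Z$ with $\sum_{z\in U}c_z=0$. Then $|U|\ge2$, so some $\psi\in\Psi$ splits $U$. By minimality,

$$c'=\sum_{z\in U:\ \psi(z)=0}c_z=-\sum_{z\in U:\ \psi(z)=1}c_z$$

is nonzero. It is therefore a cycle on $I\setminus\{i\}$ carried by $S$. By induction its support $\Psi$-shatters $I\setminus\{i\}$.

If $c'(v)\ne0$, the two expressions for $c'$ give labels $z_0,z_1$ with $\psi(z_j)=j$ and $c(v,z_j)\ne0$ for $j=0,1$. Using $\psi$ in coordinate $i$ thus extends the shattering to $I$. ∎

COROLLARY 5. *Let $S\subseteq Y^m$ be finite and nonempty, with $\Psi\text{-dim}(S)\le d$.*

1. *If the labels in each coordinate form a resolved set, then $e(S)\le d(|S|-1)$.*
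2. *If all labels of $S$ lie in a union of $k$ resolved sets, then $\sum_L(|L|-k)_+\le d|S|$.*

*Proof.* Part 1 follows from Lemma 3 and Theorem 4. For part 2, make the $k$ sets disjoint and regard them as colors. Partition $S$ according to the sequence of colors of a vector. Part 1 applies to every block $G$. A line of $S$ breaks into at most $k$ lines of blocks, so

$$\sum_L(|L|-k)_+\le\sum_Ge(G)\le d|S|.\qquad∎$$

The following bound was known for the graph dimension and the pseudo-dimension [14], and for spanning families [9].

COROLLARY 6. *Let $\Psi$ have width 1 on $\{0,\dots,n\}$. The largest size of a set $S\subseteq\{0,\dots,n\}^m$ with $\Psi\text{-dim}(S)\le d$ is exactly*

$$\sum_{i=0}^d\binom mi n^i.$$

*Proof.* The functions of at most $d$ coordinates are spanned by the products $\prod_{i\in I}\mathbf 1[y_i=a_i]$ with $|I|\le d$ and all $a_i\ne0$. Lemma 3 and Theorem 4 now give the upper bound.

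The set of vectors with at most $d$ nonzero entries has the stated size. For every $\psi$, one of $\psi^{-1}(0)$ and $\psi^{-1}(1)$ omits the label 0. Shattering $d+1$ coordinates would therefore require a vector with $d+1$ nonzero entries. ∎

### 2.4. *Pseudo-cubes*

A finite nonempty set $Q\subseteq Y^D$ is a *pseudo-cube of dimension $D$* if each of its lines has at least two elements. The *DS dimension* of $S$ is the largest $|I|$ such that $S|_I$ contains a pseudo-cube of dimension $|I|$ [7, 3].

Three facts follow directly from the definitions. The support of a cycle is a pseudo-cube. Fixing some coordinates of a pseudo-cube to values that occur together leaves a pseudo-cube on the other coordinates. Finally, a pseudo-cube of dimension $D$ satisfies

$$e(Q)\ge D|Q|/2.\tag{3}$$

Our first step allows us to discard labels that occur rarely.

LEMMA 7. *Let $Q$ be a pseudo-cube of dimension $r\ge1$, and let $K_1,\dots,K_r\subseteq Y$. Suppose that $\Pr[y_i\notin K_i]\le1/4$ for independent uniform $y\in Q$ and $i\in[r]$. Then for some $I$ with $|I|\ge r/4$, the set $Q|_I\cap\prod_{i\in I}K_i$ contains a pseudo-cube of dimension $|I|$.*

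*Proof.* Call $y,y'\in Q$ equivalent if, for every $i$, either $y_i=y'_i$ or both labels lie in $K_i$. The members of an $i$-line of $Q$ whose $i$th label lies in $K_i$, if there are any, form an $i$-line of one equivalence class. Summing over the classes $G$ and using (3),

$$\sum_Ge(G)\ge e(Q)-|\{(y,i):y_i\notin K_i\}|\ge r|Q|/4.$$

Some class therefore has $e(G)\ge r|G|/4$. By Lemma 3 it carries a cycle on a set $I$ with $|I|\ge r/4$. The support of this cycle is a pseudo-cube. Each coordinate $i\in I$ takes at least two values on $G$, so all its values on $G$ lie in $K_i$. ∎

For $d\ge1$ and $k\ge2$, let $g(d,k)$ be the largest dimension of a pseudo-cube that has Natarajan dimension at most $d$ and at most $k$ labels in each coordinate. The binary cube shows that $g(d,k)\ge d$, and Lemma 10 will show that $g(d,k)$ is finite.

THEOREM 8. *Let $\Psi$ be a distinguisher of finite width $w$. Let $S\subseteq Y^m$ have DS dimension $D$ and $\Psi$-dimension at most $d$, where $d\ge1$. Then*

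$$D\le16d+16\,g(d,2w).$$

*If $w=1$, then $D\le2d-1$.*

*Proof.* Assume $D\ge1$, and take a pseudo-cube $Q$ of dimension $D$ in a projection of $S$. If $w=1$, then (3) and Corollary 5 give $D|Q|/2<d|Q|$, which proves the last claim.

In general, put $k=2w$. We first reduce to $k$ resolved sets. Let $\mu$ be the distribution of $y_i$ for independent uniform $y\in Q$ and $i\in[D]$. By applying the definition of width to $\mu$ conditioned on the labels not yet covered, we can choose at most $k$ resolved sets in turn so that their union $K$ satisfies

$$\mu(Y\setminus K)\le(1-1/w)^{2w}<1/4.$$

Lemma 7 gives a pseudo-cube $Q_1$ of dimension $D_1\ge D/4$, with all labels in $K$ and with $\Psi\text{-dim}(Q_1)\le d$. If $D_1<4d$ we are done, so assume otherwise.

We next reduce to $k$ labels in each coordinate. Let $y$ be uniform on $Q_1$. For $T\subseteq[D_1]$, $i\notin T$, and $v\in Q_1|_T$, let $K(T,v,i)$ consist of the $k$ most probable values of $y_i$ given $y|_T=v$. Ties are broken in a fixed way, and all possible values are taken if there are fewer than $k$.

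Fix $J\subseteq[D_1]$ with $|J|=4d$. Let $p$ be the distribution of $y|_J$, and let $S_\theta=\{u:p(u)>\theta\}$ for $\theta\ge0$. If a line $L$ of $Q_1|_J$ has probabilities $p_1\ge p_2\ge\cdots$, then

$$\sum_{j>k}p_j=\int_0^\infty(|L\cap S_\theta|-k)_+\,d\theta.$$

Sum this identity over all lines and apply part 2 of Corollary 5 to each nonempty $S_\theta$. We obtain

$$\sum_{i\in J}\Pr\big[y_i\notin K(J\setminus\{i\},y|_{J\setminus\{i\}},i)\big]\le d\int_0^\infty|S_\theta|\,d\theta=d.$$

Now choose $T$ uniformly among the sets of $4d-1$ coordinates and $i$ uniformly outside $T$, independently of $y$. Averaging the last inequality over $J=T\cup\{i\}$ gives

$$\Pr[y_i\notin K(T,y|_T,i)]\le1/4.$$

The same bound holds conditionally on some value $(T,v)$ of $(T,y|_T)$. The vectors with $y|_T=v$ form a pseudo-cube on the other $r=D_1-4d+1$ coordinates. Apply Lemma 7 to it, with $K_i=K(T,v,i)$.

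The result is a pseudo-cube of dimension at least $r/4$ with at most $k$ labels in each coordinate. Its Natarajan dimension is at most $d$ by Lemma 1. Hence $r\le4g(d,k)$, and $D\le4D_1\le16d+16g(d,k)$. ∎

To estimate $g$ we use a result of Haussler and Long.

THEOREM 9 [14]. *If $S\subseteq Y^m$ has Natarajan dimension at most $d$ and at most $k$ labels in each coordinate, then*

$$|S|\le\sum_{i=0}^d\binom mi\binom k2^i.$$

LEMMA 10. *For $d\ge1$ and $k\ge2$, we have $g(d,k)\le6d(1+\ln\log k)$.*

*Proof.* Let $Q_D$ be a pseudo-cube of dimension $D>6d$ as in the definition of $g$. Define $Q_{D-1},\dots,Q_0$ as follows. In $Q_j$ choose a coordinate with the largest number $k_j$ of labels, fix it to its least frequent label, and delete it. The result is $Q_{j-1}$.

Write $N_j=|Q_j|$. Then $N_{j-1}\le N_j/k_j$. Since $k_j\ge2$, it follows that $N_j\ge2^j$. Theorem 9 gives

$$N_j\le\left(\frac52\binom{k_j}2\right)^d\sum_{i=0}^j\binom ji\left(\frac25\right)^i\le k_j^{3d}\,2^{j/2}\le k_j^{3d}\sqrt{N_j}.$$

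Thus $N_j\le k_j^{6d}$, and consequently

$$\log N_{j-1}\le\left(1-\frac1{6d}\right)\log N_j.$$

Iterating this inequality,

$$6d\le\log N_{6d}\le\exp\left(-\frac{D-6d}{6d}\right)\cdot6d\log k.$$

Solving for $D$ proves the lemma. ∎

Some dependence on $k$ is necessary.

THEOREM 11 [3]. *For every $D\ge1$ there is a pseudo-cube of dimension $D$ and Natarajan dimension 1. Hence $g(1,k)\to\infty$ as $k\to\infty$.*

## 3. APPLICATIONS TO LEARNING

Let $\mathcal F$ be a nonempty class of functions from a set $X$ to $Y$. Each of its dimensions is the supremum of the corresponding dimensions of its restrictions to finite subsets of $X$. In particular, shattered points are distinct. Allowing repeated points can only increase the $\Psi$-dimension, so our upper bounds hold under that convention too. As in [1], we assume that the events we consider are measurable. This is automatic when $X$ and $Y$ are countable.

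A *learning strategy* maps finite sequences in $X\times Y$ to functions from $X$ to $Y$. It is *proper* if its outputs lie in $\mathcal F$. The *sample complexity* of $\mathcal F$ at $(\varepsilon,\delta)$ is the least $m$ for which some strategy has the following property. For every $f\in\mathcal F$ and every distribution $P$ on $X$, given $m$ independent points labeled by $f$, its output $h$ satisfies

$$P\{x:h(x)\ne f(x)\}\le\varepsilon$$

with probability at least $1-\delta$. The class is *learnable* if this number is finite for all $\varepsilon,\delta>0$. We use the known relation between sample complexity and the DS dimension, which holds for arbitrary $Y$.

THEOREM 12. *Let $\mathcal F$ have DS dimension $D$.*

1. [17, Corollary 1.1] *If $D$ is finite, the sample complexity is $O((D+\log(2/\delta))/\varepsilon)$.*
2. [7; 12, Theorem 2.5] *If $D\ge2$ and $\varepsilon,\delta$ are below an absolute constant, the sample complexity is $\Omega((D+\log(1/\delta))/\varepsilon)$. If $D$ is infinite, $\mathcal F$ is not learnable.*

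We can now state the main result.

THEOREM 13. *Let $Y$ be any set of labels, and let $\Psi$ be a distinguisher on $Y$ of finite width $w$. Every class $\mathcal F$ of finite $\Psi$-dimension $d$ is learnable, with sample complexity*

$$O\left(\frac{d\log\log4w+\log(1/\delta)}{\varepsilon}\right),$$

*where the implied constant is absolute. In particular, the factor $\log\log4w$ may be replaced by*

1. *the constant 1, if $\Psi$ never uses $*$;*
2. *$\log\log(s+4)$, if each member of $\Psi$ sends at most $s$ labels to $*$;*
3. *$\log\log(n+3)$, if $\Psi$ is any distinguisher on $\{0,\dots,n\}$.*

*Proof.* If $d=0$, then $\mathcal F$ has a single member, because $\Psi$ is a distinguisher. Otherwise Theorem 8 and Lemma 10 bound the DS dimension of $\mathcal F$ by

$$112\,d\,(1+\ln\log2w),\tag{4}$$

and part 1 of Theorem 12 applies. The three special cases follow from Section 2.1, Theorem 2, and Lemma 1, respectively. ∎

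For each distinguisher of width 1 this bound is the best possible. For larger width, the reduction in Theorem 8 loses only a constant factor in the worst case.

THEOREM 14. *Let $d,w\ge1$, and let $\varepsilon,\delta$ be below an absolute constant.*

1. *For every distinguisher $\Psi$, some class of $\Psi$-dimension $d$ has sample complexity $\Omega((d+\log(1/\delta))/\varepsilon)$.*
2. *Over all distinguishers $\Psi$ of width $w$ and all classes of $\Psi$-dimension at most $d$, the largest sample complexity is*

$$\Theta\left(\frac{g(d,2w)+\log(1/\delta)}{\varepsilon}\right).$$

*Proof.* For a class that uses only two labels, the $\Psi$-dimension is the VC-dimension. Part 1 is therefore the lower bound for binary classes [2, 8].

The upper bound in part 2 follows from Theorems 8 and 12, since $g(d,2w)\ge d$. For the lower bound take $\Psi_N$ on $2w$ labels, which has width $w$. Regard a pseudo-cube attaining $g(d,2w)$ as a class of functions with these labels, and apply part 2 of Theorem 12. If $g(d,2w)=1$, use part 1 instead. ∎

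The strategies of [1] are proper. For such strategies the factor $\log n$ cannot be removed, even at width 1.

THEOREM 15. *For infinitely many $n$ there are a distinguisher $\Psi$ on $\{0,\dots,n\}$ that never uses $*$ and a class of $\Psi$-dimension 1 for which every proper strategy needs more than $(\log n)/8$ examples at $\varepsilon=\delta=1/5$.*

*Proof.* In Appendix A. ∎

### 3.1. *A Necessary Condition*

Say that $\Psi$ *guarantees learnability* if every class of finite $\Psi$-dimension is learnable. By Theorem 13, a distinguisher has this property if every weighted finite set of labels contains a resolved set with a fixed fraction of the weight. Conversely, large sets of labels must at least contain large resolved sets.

THEOREM 16. *Suppose that, for some $t$, there are arbitrarily large finite subsets of $Y$ containing no resolved set of $t$ labels. Then $\Psi$ does not guarantee learnability.*

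*Proof.* In Appendix B. ∎

Call $\Psi$ *homogeneous* if whether a finite set is split depends only on its size. Families invariant under all permutations of $Y$ are homogeneous, as are families on the rationals invariant under all increasing bijections. For homogeneous families the two conditions meet.

COROLLARY 17. *A homogeneous family on an infinite set of labels guarantees learnability if and only if its width is 1.*

*Proof.* A family of width 1 is a distinguisher, so Theorem 13 applies. If the width is not 1, some finite set of size $t\ge2$ is not split. Then no set of size $t$ is resolved, and Theorem 16 applies. ∎

Theorem 13 extends one direction of the equivalence in [1] to infinite sets of labels. No family allows both directions to be extended.

THEOREM 18. *If $Y$ is infinite and $\Psi$ guarantees learnability, then some learnable class has infinite $\Psi$-dimension.*

*Proof.* In Appendix C. ∎

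## 4. FURTHER APPLICATIONS

We now apply the bounds of Section 2 to expected error and to learning from noisy labels.

### 4.1. *Prediction*

For width 1, the binary prediction bound of Haussler, Littlestone, and Warmuth [13] holds with no loss in the constant. The passage from density to prediction is the usual one-inclusion argument [13, 18, 3], which we include for completeness.

THEOREM 19. *Let $\Psi$ have width 1 and let $\Psi\text{-dim}(\mathcal F)=d<\infty$. There is a strategy whose expected error after $m$ examples is at most $d/(m+1)$, for every target in $\mathcal F$ and every distribution on $X$.*

*Proof.* Let $U\subseteq X$ be finite and let $S\subseteq\mathcal F|_U$. We claim that pairs $(y,x)\in S\times U$ can be marked so that each $y$ lies in at most $d$ marked pairs and each $x$-line has at most one member $y$ with $(y,x)$ unmarked.

First let $S$ be finite. Join a source to each line $L$ with capacity $|L|-1$, each line to its members with capacity 1, and each vector to a sink with capacity $d$. Consider a cut, and let $W$ be the set of vectors on its source side. By Corollary 5 its capacity is at least

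$$d|W|+\sum_L\min(|L|-1,|L\setminus W|)=d|W|+e(S)-e(W)\ge e(S).$$

So there is an integral flow of value $e(S)$. Mark $(y,x)$ when the $x$-line of $y$ sends flow to $y$. For infinite $S$ the claim follows by compactness, since any violation involves at most two vectors.

Fix a marking of $\mathcal F|_U$ for each finite $U$. At a point that occurs in the sample, predict the observed label. At any other point $x$, let $U$ consist of $x$ and the sample points. The sample determines an $x$-line of $\mathcal F|_U$. Predict according to its unmarked member if it has one, and arbitrarily otherwise.

Take any $m+1$ points, let $U$ be the set they form, and hold out one of them as the test point $x$. An error on target $f$ requires that $x$ occur only once and that $(f|_U,x)$ be marked. At most $d$ of the $m+1$ choices therefore cause an error. Exchangeability gives the result. ∎

For example, let $Y=\{0,1\}^J$ for an arbitrary set $J$. Let $d$ be the largest number of pairs $(x_i,j_i)$, with distinct $x_i$, on which the bits $f(x_i)_{j_i}$ take all patterns as $f$ ranges over $\mathcal F$. Theorem 19 predicts the entire vector $f(x)$ correctly with probability at least $1-d/(m+1)$, even when $J$ is infinite.

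### 4.2. *Robust Learning*

In robust, or agnostic, learning the examples come from an arbitrary distribution on $X\times Y$. With probability at least $1-\delta$, the error of the output must be within $\varepsilon$ of the infimum of the errors of the members of $\mathcal F$.

THEOREM 20 [4, 17]. *A class of finite DS dimension $D$ and Natarajan dimension $d_N$ is robustly learnable from*

$$\widetilde O\left(\frac D\varepsilon+\frac{d_N+\log(1/\delta)}{\varepsilon^2}\right)$$

*examples, where $\widetilde O$ hides factors polylogarithmic in $D$ and $1/\varepsilon$.*

COROLLARY 21. *Under the hypotheses of Theorem 13, $\mathcal F$ is robustly learnable from*

$$\widetilde O\left(\frac{d\log\log4w}{\varepsilon}+\frac{d+\log(1/\delta)}{\varepsilon^2}\right)$$

*examples, whatever the number of labels.*

*Proof.* Substitute (4) and Lemma 1 into Theorem 20. ∎

## 5. CONCLUSIONS AND OPEN PROBLEMS

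We have shown that the sample size guaranteed by a distinguisher can be bounded in terms of its width, with no reference to the number of labels. For width 1 we obtained the optimal sample complexity, the binary prediction bound, and the exact Sauer bound.

For larger width our answer is tight only in terms of $g$. We have not determined the order of $g(d,k)$. Lemma 10 and Theorem 11 show that $g(1,k)$ is unbounded and is $O(\log\log k)$.

There is also a gap between the sufficient condition of Theorem 13 and the necessary condition of Theorem 16. We have closed it only for homogeneous families. It remains open to describe all the families on an infinite set of labels that guarantee learnability.

## APPENDIX A: PROOF OF THEOREM 15

The class is a variant of those in [6, 7]. Let $N\ge2$ be even, $X=[N]$, and $n=\binom N{N/2}$. Identify the labels $1,\dots,n$ with the subsets $A\subseteq X$ of size $N/2$. Let $f_A$ take the label $A$ on $A$ and the label 0 elsewhere, and let $\mathcal F$ consist of these functions.

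Let $\Psi$ consist of the indicators of the nonzero labels. It is a distinguisher and never uses $*$. For each $\psi\in\Psi$ and $x\in X$, at most one $f\in\mathcal F$ has $\psi(f(x))=1$. No two points are therefore shattered, and the $\Psi$-dimension is 1.

Choose $A$ uniformly, take $f_A$ as the target, and draw $m\le N/8$ points uniformly from $X\setminus A$. Given the sample, $A$ is uniform among the sets of size $N/2$ that avoid it. Each point thus lies in $A$ with conditional probability at most

$$\frac{N/2}{N-m}\le\frac47.$$

An output $f_B$ has error $|B\setminus A|/(N/2)$, so the expected error is at least $3/7$. A strategy that succeeds at $\varepsilon=\delta=1/5$ has expected error at most $2/5<3/7$. Since $N\ge\log n$, the theorem follows. ∎

## APPENDIX B: PROOF OF THEOREM 16

By Ramsey's theorem there are arbitrarily large finite sets $Z\subseteq Y$, of size at least $t$, with two properties. First, $Z$ contains no resolved set of size $t$. Second, for each $u\in\{2,\dots,t\}$, either all or none of its subsets of size $u$ are split.

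By the first property, for some $u\le t$ none are split. A mapping that takes both values 0 and 1 on $Z$ therefore differs from $*$ on fewer than $t$ labels of $Z$. Otherwise it would split a subset of size $u$.

For each $D\ge1$, take a pseudo-cube $Q_D$ from Theorem 11 and rename its labels so that they lie in such a set $Z$. Regard it as a class of functions on a set $X_D$ of $D$ points, with the sets $X_D$ disjoint, and fix $q_D\in Q_D$. Let $X=\bigcup_DX_D$. Let $\mathcal F$ consist of the functions that, for some $D$, restrict to a member of $Q_D$ on $X_D$ and to $q_{D'}$ on every other $X_{D'}$. This class has infinite DS dimension, so it is not learnable by Theorem 12.

Suppose that $\mathcal F$ $\Psi$-shatters a finite set $I$ by mappings $\psi_x$. At each $x\in I$, one of the two bits forces a label different from that of the fixed function on its block. A member of $\mathcal F$ departs from the fixed functions on at most one block, so $I\subseteq X_D$ for some $D$.

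Consider the vectors $y\in Q_D|_I$ with $\psi_x(y_x)\ne *$ for all $x\in I$. There are at least $2^{|I|}$ of them. They use fewer than $t$ labels in each coordinate and form a set of Natarajan dimension at most 1. Theorem 9 gives

$$2^{|I|}\le1+|I|\binom t2.$$

This bounds $|I|$ in terms of $t$, so the $\Psi$-dimension of $\mathcal F$ is finite. ∎

## APPENDIX C: PROOF OF THEOREM 18

By Theorem 16, for each $N\ge1$ there is a resolved set of $2^{N+1}$ labels. Let $\psi_N$ split it. Then $\psi_N$ sends at least $2^N$ labels to one bit and some label $a_N$ to the other bit.

We again adapt the example of [6]. Let $X$ be a disjoint union of sets $X_N$ of size $N$, and let $f_0$ equal $a_N$ on $X_N$. To the nonempty subsets $A\subseteq X_N$ assign distinct labels $b_A$ with $\psi_N(b_A)=1-\psi_N(a_N)$. Let $f_A$ equal $b_A$ on $A$ and agree with $f_0$ elsewhere. The class consisting of $f_0$ and all the $f_A$ $\Psi$-shatters every $X_N$.

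A single example that disagrees with $f_0$ identifies the target. Output the target if such an example appears, and output $f_0$ otherwise. The error exceeds $\varepsilon$ with probability at most $(1-\varepsilon)^m$, so the class is learnable. ∎

## REFERENCES

1. S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. M. Long, Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions, *J. Comput. System Sci.* **50** (1995), 74–86.
2. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. Assoc. Comput. Mach.* **36** (1989), 929–965.
3. N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff, A characterization of multiclass learnability, *in* "Proceedings, FOCS 2022"; arXiv:2203.01550.
4. A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang, Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back, arXiv:2511.12659, 2025.
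5. A. Constantinescu, T. Kahle, and M. Varbaro, Linear syzygies, flag complexes, and regularity, arXiv:1410.4582, 2014.
6. A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz, Multiclass learnability and the ERM principle, *J. Mach. Learn. Res.* **16** (2015), 2377–2404.
7. A. Daniely and S. Shalev-Shwartz, Optimal learners for multiclass problems, *in* "Proceedings, COLT 2014"; arXiv:1405.2420.
8. A. Ehrenfeucht, D. Haussler, M. Kearns, and L. G. Valiant, A general lower bound on the number of examples needed for learning, *Inform. and Comput.* **82** (1989), 247–261.
9. L. Gurvits, Linear algebraic proofs of VC-dimension based inequalities, *in* "Proceedings, EuroCOLT 1997."
10. S. Hanneke, I. Mehalel, and S. Moran, Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end, arXiv:2604.12013, 2026.
11. S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri, An optimal Sauer lemma over $k$-ary alphabets, arXiv:2604.12952, 2026.
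12. S. Hanneke, S. Moran, and Q. Zhang, Improved sample complexity for multiclass PAC learning, *in* "Proceedings, NeurIPS 2024."
13. D. Haussler, N. Littlestone, and M. K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, *Inform. and Comput.* **115** (1994), 248–292.
14. D. Haussler and P. M. Long, A generalization of Sauer's lemma, *J. Combin. Theory Ser. A* **71** (1995), 219–240.
15. X. Li, A. Han, J. Jiang, and J. Gao, Optimistic rates for multiclass PAC learning, arXiv:2608.10869, 2026.
16. Z. Li, The optimal sample complexity of learning autoregressive chain-of-thought, preprint, 2026. (Cited from memory; no proof here depends on it.)
17. C. Pabbaraju, The optimal sample complexity of multiclass and list learning, arXiv:2604.24749, 2026.
18. B. I. P. Rubinstein, P. L. Bartlett, and J. H. Rubinstein, Shifting: One-inclusion mistake bounds and sample compression, *J. Comput. System Sci.* **75** (2009), 37–59.
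19. R. Samei, B. Yang, and S. Zilles, Generalizing labeled and unlabeled sample compression to multi-label concept classes, *in* "Proceedings, ALT 2014."
20. H. U. Simon and B. Szörényi, One-inclusion hypergraph density revisited, *Inform. Process. Lett.* **110** (2010), 341–344.
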